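# An Uncertainty Principle for the Fuzzy Logic Controller: Rule Count, Underflow and Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mendel suspected that a fuzzy logic controller (FLC) gains resolution only by allowing inputs at which all of its rules fire very weakly. This report proves a sharp form of their "uncertainty principle." The number $n\ge2$ of inputs is fixed, and errors are uniform on a cube. The FLC has $K$ rules, total firing strength at least $\delta$, and consequents bounded by $B$. There are three main results.

(1) For fixed $B$, log-concave membership functions, and product or minimum inference, an FLC cannot follow a switch across a smooth surface oblique to all the axes within a layer thinner than a constant times $K^{-1/(n-1)}/\log(K/\delta)$. For hyperplanes this order is attained, provided $\delta$ is below a fixed power of the thickness.

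(2) For Gaussian membership functions and product inference, with $B\ge2$ and $\delta\le\epsilon/B$, the worst-case number of rules needed to approximate an $s$ times differentiable function of $m<n$ linear combinations of the inputs to accuracy $\epsilon$ has order
$$\epsilon^{-m/s}\Big(1+\frac{\epsilon^{-1/s}}{\sqrt{\log(1/\delta)\,\log(B/\epsilon)}}\Big)^{n-m}.$$
This is exact for $m=1$, and exact up to one logarithmic factor for $m\ge2$.

(3) Let $\phi$ be a smooth scalar feature with nonvanishing partial derivatives, and let $H$ be continuous and compactly supported inside its range. If $1/\delta$ and $B$ grow at most polynomially in $K$, the best convergence exponent of the Gaussian FLC for $H(\phi(x))$ equals a Besov smoothness exponent of $H$.

## 1 INTRODUCTION

The universal approximation theorems of Wang and Mendel [19] and Kosko [7] show that an FLC with enough rules can imitate any continuous control law. Upper bounds on the number of rules followed, e.g., [23]. In [19], universality also led to the view that the FLC and the feedforward neural network have the same capabilities.

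At the end of Section 5 of [19], the authors point out a difficulty that the neural network does not have. An FLC divides by the sum of its firing strengths. Narrow membership functions improve the resolution, but they can make this sum underflow. The authors suggest that an "uncertainty principle" is at work, without formulating one. Underflow has since become a recognized obstacle for fuzzy systems with many inputs, and remedies have been designed and tested experimentally [2,22].

Is there such a principle, and what does robustness cost? For a general smooth function the question is hard to see, because a fine grid of rules already fires strongly everywhere. The conflict appears when the control law has structure that ought to save rules. Two Gaussian rules represent the neuron $\tanh(\gamma\,\omega\cdot x)$ exactly, but only with very small firing strengths when $\gamma$ is large. We show that no rearrangement of the rules avoids this price, and we compute the exchange rate between rules and underflow.

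One consequence concerns smooth functions of $m$ linear combinations of $n$ inputs. A neural network with one hidden layer needs $O(\epsilon^{-m/s})$ neurons for them [11]. A Gaussian FLC whose $1/\delta$ and $B$ are polynomial in $1/\epsilon$ needs $\epsilon^{-n/s}$ rules in the worst case, up to logarithms. It therefore suffers the full curse of dimensionality, even when $m=1$.

The closest earlier results concern Gaussian sums without normalization. Hangelbroek and Ron [5] obtained Besov-space rates with free centers and widths. The inverse theorems of [12,20] are governed by the separation of the centers, and the natural Bernstein inequality for free Gaussian sums fails in several variables [4]. Lower bounds have also been obtained by restriction to a line [1,16], which cannot detect the exponent $n-m$ above. Schaback's uncertainty principle [15] is a different one, relating interpolation error to conditioning. We know of no earlier lower bound on the number of rules in terms of the firing strength. Our bounds put no condition on centers or widths.

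Several tools are borrowed. Averaging over level sets is a continuous form of the symmetrization of Minsky and Papert [13]. The lattice formula of Lemma 3 is standard [5,10]. The passage from wavelets to Gaussians follows [5], and the use of Warren's sign count [21] follows [9].

Section 2 defines the robust FLC, and Section 3 proves the uncertainty principle. Section 4 gives a design, whose optimality is shown in Section 5. Section 6 determines the convergence exponent for individual functions. Section 7 treats switching control, and Section 8 gives conclusions.

## 2 DESCRIPTION OF THE ROBUST FUZZY LOGIC CONTROLLER

Let $U=[-1,1]^n$, $n\ge2$. An FLC with centroid defuzzification is a function
$$f=\frac ND,\qquad N=\sum_j z^jy^j,\qquad D=\sum_j y^j,\qquad y^j(x)=T(\mu_1^j(x_1),\dots,\mu_n^j(x_n)). \tag{1}$$
Here $y^j$ is the *firing strength* of Rule $j$, $z^j$ is its *consequent*, and $T$ is the inference logic. Let $0<\delta\le1$ and $B\ge1$.

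**Definition 1:** $Y(K,\delta,B)$ is the set of functions (1) with at most $K$ rules, product inference, and membership functions
$$\mu_i^j(x_i)=a_i^j\exp\Big[-\frac{(x_i-\bar x_i^j)^2}{2(\sigma_i^j)^2}\Big],\qquad 0<a_i^j\le1,$$
such that $D\ge\delta$ on $U$ and all $|z^j|\le B$.

**Definition 2:** $X(K,\delta,B)$ is defined in the same way, except that:

(a) each $\mu_i^j:R\to[0,1]$ may be any log-concave function; and,

(b) $T$ may be any nonnegative function, nondecreasing in each argument and bounded by their minimum, such that multiplying one argument by $\lambda\in[0,1]$ multiplies $T$ by at least $\lambda$.

The set $X$ contains $Y$. It allows triangular, trapezoidal and sigmoidal membership functions, and minimum inference.

The parameter $\delta$ measures robustness in several senses. It bounds the divisor in (1), and it is implied by completeness of the rule base at level $\delta$ [8]. It also ensures that an added expert rule, with firing strength $\eta$ and consequent in $[-B,B]$, moves the output by at most $2B\eta/\delta$. Evaluating (1) with logarithms prevents machine underflow, but it does not change $\delta$.

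We write $\Delta_vH(t)=H(t+v)-H(t)$. The letters $c,C$ denote positive constants. They may depend on the dimensions, the smoothness orders and the feature map, but not on $K,\delta,B,\epsilon$ unless this is stated.

## 3 ANALYSIS OF THE ROBUST FLC: THE UNCERTAINTY PRINCIPLE

We consider control laws $H(\phi(x))$, where $\phi:R^n\to R^m$ is $C^\infty$ and $H$ is arbitrary. Fix an interior point $x^*$ of $U$ and an integer $d$ with $2\le d\le n-m+1$. We assume:

*(A) Any $n-d+1$ columns of the Jacobian matrix of $\phi$ at $x^*$ have rank $m$.*

For $m=1$, this says that at least $d$ partial derivatives are nonzero. A generic linear map satisfies (A) with $d=n-m+1$.

Call a set $S$ of $m$ coordinates *admissible* if the corresponding minor is nonzero at $x^*$. Choose a small ball $\Omega\subset U$ about $x^*$ such that $x\mapsto(\phi(x),x_{S^c})$ is a diffeomorphism near the closure of $\Omega$ for every admissible $S$. Let $\Xi_S$ be its inverse and $J_S$ the absolute Jacobian of $\Xi_S$. For $F$ supported in $\Omega$, put
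$$\langle F\rangle(t)=\int F(\Xi_S(t,x'))\,J_S(t,x')\,dx'. \tag{2}$$
By the coarea formula, this is an integral over the *fiber* $\phi=t$ against a measure that does not depend on $S$. Moreover, $\int\langle F\rangle\,dt=\int F\,dx$. We will exploit the freedom to use a different $S$ for each rule.

Let $\Omega'$ be the concentric ball of half the radius. Choose a ball $J$ about $\phi(x^*)$ such that, for $t$ in the doubled ball, the fiber has measure at least $c_0>0$ in $\Omega'$.

Given a level $\theta\in(0,1)$, each set $I_i^j=\{\mu_i^j\ge\theta\}$ is an interval, possibly empty or unbounded. Given $\ell>0$, call $x$ *good* if, for every rule $j$, fewer than $d$ of the coordinates $x_i$ lie within $2\ell$ of an endpoint of $I_i^j$.

**LEMMA 1:** There is a set $E\subset J$ of measure at most $CK\ell^d$ such that the fiber over every $t\in J\setminus E$ contains a good point of $\Omega'$. The set $E$ is empty if $K\ell^{d-1}\le c$.

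**Proof:** The points that are not good lie in at most $CK$ sets, each of which confines $d$ coordinates to intervals of length $4\ell$. Their volume in $\Omega'$ is at most $CK\ell^d$. Let $E$ consist of those $t$ for which they have fiber measure at least $c_0$. Markov's inequality gives the first claim.

For one of these sets, select $d-1$ of the confined coordinates. By (A), there is an admissible $S$ disjoint from them. Formula (2) then shows that the set has measure at most $C\ell^{d-1}$ on every fiber. This gives the second claim. Q.E.D.

Now fix an integer $r\ge1$. Suppose that $f\in Y(K,\delta,B)$, or that $f\in X(K,\delta,B)$ and $r=1$, and that
$$|f(x)-H(\phi(x))|\le\epsilon\le1\quad\text{on }U. \tag{3}$$
Define the *word length*
$$W=\log\frac{3KB}{\delta\epsilon}. \tag{4}$$
Take $\Lambda=\lceil C_1W\rceil$ and $\theta=e^{-\Lambda}$, where $C_1$ is a large constant.

**LEMMA 2:** Let $\ell\le c$ and let $x^0\in\Omega'$ be good. On the ball $|t-\phi(x^0)|\le c\ell/\Lambda$ there is a function $F$ with $|F-H|\le2\epsilon$ whose derivatives of order $r$ are bounded by $CB(\Lambda/\ell)^r$. For $r=1$ this is understood as a Lipschitz bound.

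**Proof:** Let $Q\subset\Omega$ be the ball of radius $\ell$ about $x^0$. Delete each rule for which some $\mu_i^j$ is below $\theta$ throughout $[x_i^0-2\ell,x_i^0+2\ell]$. Such a rule has $y^j<\theta$ on $Q$. The remaining system $N'/D'$ therefore has $D'\ge\delta/2$ on $Q$, and differs from $f$ there by at most $2BK\theta/\delta\le\epsilon$.

Since $x^0$ is good, each remaining rule has at least $n-d+1$ coordinates in which $\theta\le\mu_i^j\le1$ throughout that interval. By (A), these include an admissible set $S_j$. For $i\in S_j$, concavity of $\log\mu_i^j$ gives
$$|(\log\mu_i^j)'|\le\Lambda/\ell\quad\text{on }[x_i^0-\ell,x_i^0+\ell].$$
In the Gaussian case, comparing the midpoint with the two endpoints also gives
$$(\sigma_i^j)^{-2}\le\frac{\log(1/\theta)}{2\ell^2}. \tag{5}$$
Hence, on $Q$, the derivatives of $y^j$ of order $k\le r$ *in the coordinates $S_j$* are at most $C(\Lambda/\ell)^ky^j$. For $f\in X$ and $k=1$, this holds almost everywhere by Definition 2(b).

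Put $q=(1-|x-x^0|^2/\ell^2)_+$ and $w=q^\Lambda$. Considering $q\ge1/e$ and $q<1/e$ separately shows that $q^{\Lambda-k}\le e^k(w+\theta)$. So the derivatives of $w$ of order $k\le r$ are at most $C(\Lambda/\ell)^k(w+\theta)$, and they vanish outside $Q$.

Compute $\langle wy^j\rangle$ from (2) with $S=S_j$. When $t$ varies, only the coordinates in $S_j$ move. Differentiating under the integral, and using $y^j\le1$, we obtain
$$|\partial_t^k\langle wy^j\rangle|\le C(\Lambda/\ell)^k\big(\langle wy^j\rangle+\theta\ell^{n-m}\big),\qquad k\le r. \tag{6}$$

We have $w\ge1/4$ within distance $\ell/\sqrt\Lambda$ of $x^0$. Therefore, for $|t-\phi(x^0)|\le c\ell/\Lambda$,
$$\langle wD'\rangle\ge c\,\delta\,(\ell/\sqrt\Lambda)^{n-m}\ge K\theta\ell^{n-m},$$
provided $C_1$ is large. Summing (6) over the rules gives
$$|\partial_t^k\langle wD'\rangle|\le C(\Lambda/\ell)^k\langle wD'\rangle,\qquad |\partial_t^k\langle wN'\rangle|\le CB(\Lambda/\ell)^k\langle wD'\rangle .$$
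By the quotient rule, $F=\langle wN'\rangle/\langle wD'\rangle$ has the required derivative bounds. Finally, $F(t)$ is a weighted mean of $N'/D'$ over a fiber on which the target equals $H(t)$. Hence $|F-H|\le2\epsilon$. Q.E.D.

These two lemmas yield the principle.

**THEOREM 1:** Assume (A) and (3), where $f\in Y(K,\delta,B)$ and $r\ge1$, or $f\in X(K,\delta,B)$ and $r=1$. For each $0<\ell\le c$ there is a set $E\subset J$ of measure at most $CK\ell^d$ such that
$$|\Delta_v^rH(t)|\le2^{r+1}\epsilon+CB\,(W|v|/\ell)^r \tag{7}$$
for $t\in J\setminus E$ and $|v|\le c$. Moreover, for all $t\in J$ and $|v|\le c$,
$$|\Delta_v^rH(t)|\le2^{r+1}\epsilon+CB\,\big(WK^{1/(d-1)}|v|\big)^r. \tag{8}$$

**Proof:** If $r|v|\le c\ell/\Lambda$, apply Lemmas 1 and 2 and write $H=F+(H-F)$. Otherwise, (7) follows from the bound $|H|\le B+\epsilon$ on $\phi(U)$. For (8), take $\ell=cK^{-1/(d-1)}$, so that $E$ is empty. Q.E.D.

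We make two comments.

1) Let $m=1$ and $d=n$, so that the level surface of $\phi$ is oblique to all axes at $x^*$. If $H$ changes by $4\epsilon+\eta$ across an interval of small length $\rho$ in $J$, then (8) gives
$$\rho\cdot W\cdot K^{1/(n-1)}\ \ge\ c\,\eta/B. \tag{9}$$
Thus resolution, word length and rule count cannot all be small. Section 7 shows that (9) is sharp for fixed $B$.

2) The proof also applies to Takagi-Sugeno consequents $z^j(x)$, provided that they and their derivatives up to order $r$ are bounded by $B$ on $U$.

Call a sequence $f_K$, defined for all large $K$, *polynomially robust* if $f_K\in Y(K,K^{-A},K^A)$ for some constant $A$. For such sequences, fast convergence forces smoothness proportional to the dimension.

**COROLLARY 1:** Assume (A). If a polynomially robust sequence approximates $H\circ\phi$ with uniform error $O(K^{-\alpha})$, then for each $s<\alpha(d-1)$ there is an $r$ with $|\Delta_v^rH|=O(|v|^s)$ uniformly on $J$.

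**Proof:** In (8), take $K=\lceil|v|^{-s/\alpha}\rceil$. Then $WK^{1/(d-1)}|v|\le|v|^\eta$ for some $\eta>0$ and all small $v$. Now take $r$ large. Q.E.D.

## 4 DESIGN OF A ROBUST FUZZY LOGIC CONTROLLER

Fix integers $1\le m<n$ and $s\ge1$. Let $\mathcal F$ be the class of functions $H(Px)$, where $P$ is an $m\times n$ matrix with orthonormal rows, and $H$ and its partial derivatives up to order $s$ are bounded by 1 on $R^m$. Let $K(\epsilon,\delta,B)$ be the least $K$ such that every member of $\mathcal F$ is uniformly within $\epsilon$ on $U$ of some member of $Y(K,\delta,B)$. Put
$$L=\epsilon^{-1/s},\qquad u=\log\frac1\delta,\qquad b=\log\frac B\epsilon,\qquad K_*=L^m\Big(1+\frac{L}{\sqrt{ub}}\Big)^{n-m}. \tag{10}$$
In Theorems 2 and 3 we assume that $\epsilon$ is sufficiently small, $B\ge2$, and $u\ge b$. Note that $b\ge\log L$.

Let $\chi$ be a smooth, real, even function supported in $[-1,1]^m$ and equal to 1 near the origin. Given $H$ and positive numbers $L_0,\sigma,h$, define $H_0$, $Z$ and $G$ by
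$$\hat H_0(\xi)=\chi(\xi/L_0)\hat H(\xi),\qquad \hat Z(\xi)=e^{\sigma^2|\xi|^2/2}\hat H_0(\xi),\qquad G(t)=\Big(\frac{h}{\sigma\sqrt{2\pi}}\Big)^me^{-|t|^2/2\sigma^2}.$$

**LEMMA 3:** Let $H$ be supported in a fixed ball of $R^m$ (any $m\ge1$), with derivatives up to order $s$ bounded by a fixed constant. If $h\le\min(\sigma,1/L_0)$, then, uniformly on $R^m$,
$$\Big|\sum_{k\in\mathbb Z^m}Z(hk)G(t-hk)-H(t)\Big|\le CL_0^{-s}+CL_0^me^{-\sigma^2/h^2},\qquad \Big|\sum_kG(t-hk)-1\Big|\le Ce^{-\sigma^2/h^2}.$$

**Proof:** Poisson summation gives
$$\sum_ke^{i\xi\cdot hk}G(t-hk)=\sum_{\nu\in(2\pi/h)\mathbb Z^m}e^{i(\xi+\nu)\cdot t}e^{-\sigma^2|\xi+\nu|^2/2}.$$
The case $\xi=0$ is the second claim. For the first, integrate against $\hat Z(\xi)$. The term $\nu=0$ gives $H_0$, and $|H_0-H|\le CL_0^{-s}$ by Taylor's formula, since $\chi=1$ near 0. On the support of $\hat Z$ we have $|\xi+\nu|^2-|\xi|^2\ge|\nu|^2/2$. Since $|\hat H|\le C$, the other terms contribute at most $CL_0^me^{-\sigma^2/h^2}$. Q.E.D.

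The design for $H(Px)\in\mathcal F$ has three steps.

*Step 1:* Multiply $H$ by a fixed smooth cutoff with values in $[0,1]$ that equals 1 for $|t|\le\sqrt n$. Put
$$L_0=C_0L,\qquad \beta=c_1\min(b,L),\qquad \sigma=\sqrt\beta/L_0,\qquad h=c_2/L_0,$$
where $C_0$ is large, $c_1$ is small, and $c_2$ is small relative to $c_1$.

*Step 2:* Choose a $\sigma\sqrt u$-net $\{\zeta_l\}$ of the ball of radius $\sqrt n$ in the kernel of $P$, with at most $C(1+1/(\sigma\sqrt u))^{n-m}$ points.

*Step 3:* For each $l$ and each $k\in\mathbb Z^m$ with $|hk|\le\sqrt n+1$, use one rule with center $P^Thk+\zeta_l$, heights 1, widths $\sigma$, and consequent $Z(hk)$.

**THEOREM 2:** If $\epsilon$ is small, $B\ge2$ and $u\ge b$, then $K(\epsilon,\delta,B)\le CK_*$.

**Proof:** The design has at most $CL^m(1+L/\sqrt{\beta u})^{n-m}$ rules. This is at most $CK_*$, because $b>L$ implies $\beta u\ge c_1L^2$. Every point of $U$ has a center at squared distance at most $mh^2/4+\sigma^2u\le2\sigma^2u$. Hence $D\ge\delta$.

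Next we bound the consequents. The Fourier transform of $Z-H_0$ equals
$$L_0^{-1}\sum_iM_i(\xi/L_0)\,\xi_i\hat H(\xi),\qquad M_i(\xi)=\xi_i\,\chi(\xi)\,\frac{e^{\beta|\xi|^2/2}-1}{|\xi|^2}.$$
Each $M_i$ is smooth and supported in $[-1,1]^m$, and its derivatives up to order $m+1$ are at most $Ce^{C\beta}$. Its inverse transform therefore has $L_1$ norm at most $Ce^{C\beta}$. Since $\nabla H$ is bounded,
$$|Z|\le1+\epsilon+Ce^{C\beta}/L. \tag{11}$$
For small $c_1$ we have $e^{C\beta}\le(BL^s)^{1/2s}\le BL^{1/2}$. Thus $|Z|\le B$ for small $\epsilon$.

The sum over $l$ is a common factor of $N$ and $D$. Consequently,
$$f(x)=\frac{\sum_kZ(hk)G(Px-hk)}{\sum_kG(Px-hk)},$$
with $k$ restricted as in Step 3. The omitted terms total at most $Ce^{C\beta-1/4\sigma^2}$, which is $O(e^{-L})$ because $\beta\le c_1L$. The choice of $c_2$ makes $e^{-\sigma^2/h^2}\le L^{-m-s-1}$. By Lemma 3, the numerator is within $\epsilon/2$ of $H(Px)$, and the denominator is $1+o(\epsilon)$. Q.E.D.

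## 5 OPTIMALITY OF THE DESIGN

We now show that unequal widths, free heights and irregular centers cannot improve the order $K_*$ by more than a logarithm. Wide rules will turn out to have few effective degrees of freedom, while each narrow rule serves only a small part of a fiber.

Put $q=n-m+1$ and write $x=(x',x'')\in R^{m-1}\times R^q$. Decompose $x''=te+\zeta$, where $e=(1,\dots,1)/\sqrt q$ and $\zeta\perp e$, and take $Px=(x',t)$. Let $M=\lfloor cL\rfloor$, and let $\Gamma$ be the grid of points $(x',t)$ whose coordinates have the form $-1/4+k/2M$, $0\le k<M$.

For every sign pattern $\varsigma:\Gamma\to\{-1,1\}$, a sum of disjoint bumps gives a member of $\mathcal F$ with $H=2\epsilon\varsigma$ on $\Gamma$. Let $f\in Y(K,\delta,B)$ approximate it within $\epsilon$, where $K=K(\epsilon,\delta,B)$. Then
$$\varsigma N\ge\epsilon D\quad\text{at all points of }U\text{ lying over }\Gamma. \tag{12}$$
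Since $K_*\le CL^n$, we may assume $K\le L^n$. Then $\log(KB/\epsilon)\le Cb$.

Let $R$ be a large constant, and put
$$\sigma^2=R^3b/L^2,\qquad \kappa=2q/\sigma^2,\qquad \theta=\frac{\epsilon\delta}{16KB}.$$
Note that $\log(1/\theta)\le Cu$. In Lemmas 4 and 5 we assume $\sigma^2u\le c_3$, where $c_3$ is a small constant independent of $R$.

**LEMMA 4:** There are functions $\bar y^j(x',t)\le1$, each a product of $m$ univariate Gaussians, with the following properties. The sums $\bar N=\sum z^j\bar y^j$ and $\bar D=\sum\bar y^j$ satisfy
$$\bar D\ge\delta/2\ \text{ for }x'\in[-1,1]^{m-1},\ |t|\le1/2;\qquad \varsigma\bar N\ge\epsilon\bar D/2\ \text{ on }\Gamma.$$
With at most $K_1=\lceil CK(\sigma\sqrt u)^{n-m}\rceil$ exceptions, each $\bar y^j$ is either *negligible*, meaning $\bar y^j\le\theta$, or *wide*, meaning $-\partial_t^2\log\bar y^j\le\kappa$.

**Proof:** Let $\bar y^j$ be the mean of $y^j(x',te+\zeta)$ when $\zeta$ is normal on $e^\perp$ with mean $\zeta^0$ and covariance $\sigma^2I$. Here $|\zeta^0|\le1/4$ is chosen below. The event $|\zeta|>1/2$ has probability at most $Ce^{-1/64\sigma^2}\le\theta$. Outside this event the point lies in $U$, and on it we have $|N|\le KB$ and $D\le K$. The two inequalities follow from $D\ge\delta$ and (12).

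Integrating out $\zeta$ leaves a Gaussian in $t$ with
$$-\partial_t^2\log\bar y^j=\min_{x''=e+\zeta}\Big[\sum_{i\ge m}\frac{x_i^2}{(\sigma_i^j)^2}+\frac{|\zeta|^2}{\sigma^2}\Big].$$
Suppose that $\sigma_i^j\ge\sigma$ for some $i\ge m$. Taking $x''$ to be $\sqrt q$ times that coordinate vector shows that the rule is wide.

Otherwise, $\bar y^j\le\exp(-|\zeta^0-\zeta^j|^2/4\sigma^2)$, where $\zeta^j$ is the $\zeta$-component of the center. Such a rule is negligible unless $|\zeta^0-\zeta^j|\le C\sigma\sqrt u$. For $\zeta^0$ uniform in its ball, this has probability at most $C(\sigma\sqrt u)^{n-m}$. Hence some $\zeta^0$ has at most $K_1$ exceptions. Q.E.D.

**LEMMA 5:** Given $\eta>0$, the constant $R$ can be chosen so that the following holds. There is a list, independent of $f$, of at most $2^{\eta M^m}$ spaces of functions on $\Gamma$, each of dimension at most $\eta M^m$. For one space $V$ in the list, every wide $\bar y^j$ differs from some $v^j\in V$ by at most $\epsilon\bar D/(16KB)$ at each point of $\Gamma$.

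**Proof:** We treat each of the $M^{m-1}$ grid lines in the $t$ direction separately, and then take the direct sum. On one line, let $\Phi(t)$ be the maximum of $\log(\delta/2)$ and of all the wide $\log\bar y^j$. Then $-u-1\le\Phi\le0$ everywhere, and $e^\Phi\le\bar D$ for $|t|\le1/2$. The function $\Psi=\Phi+\kappa t^2/2$ is convex. Its right derivative therefore satisfies $|\Psi'|\le C(u+\kappa)\le C\kappa$ for $|t|\le1/2$.

Put $\lambda=Rb/L$. Since $\lambda^2\le\sigma^2u\le c_3$, we may assume $\lambda\le1/8$. Cover $[-1/4,1/4]$ by at most $1/\lambda$ consecutive pieces of length $\lambda$. Call a piece *bad* if $\Psi'$ increases by more than $b/\lambda$ on the concentric interval of length $3\lambda$.

There are at most $C\kappa\lambda/b$ bad pieces. For large $R$, each has at most $3M\lambda$ grid points. Together they have at most $CM\kappa\lambda^2/b\le CM/R$ points. At these points we allow arbitrary values in $V$.

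Take any other piece, with midpoint $t_0$. Let $a$ be an integer within 1 of $\Psi'(t_0)$, and put
$$e_a(t)=\exp[\Psi(t_0)+a(t-t_0)-\kappa t^2/2].$$
For real $t$ with $|t-t_0|\le3\lambda/2$, convexity gives
$$e^{-1}e_a\le e^\Phi\le e^{3b/2+1}e_a.$$
For a wide rule, $\bar y^j/e_a$ is the exponential of a real quadratic with nonnegative leading coefficient. Its modulus at a complex point is thus at most its value at the real part. So it is bounded by $e^{3b/2+1}$ on the complex disc $|t-t_0|\le3\lambda/2$.

By Cauchy's estimate, its Taylor polynomial with $k_0$ terms has error at most $Ce^{3b/2}3^{-k_0}$ on the piece. Since $e_a\le e\bar D$ there, $k_0=\lceil Cb\rceil$ gives the required accuracy. On this piece we therefore include in $V$ the functions $t^ke^{at-\kappa t^2/2}$, $k<k_0$. All such pieces contribute dimension at most $k_0/\lambda\le CM/R$.

The space is determined by the set of bad pieces and the integers $a$, and $|a|\le CL^2$. The logarithm of the number of choices on one line is at most $C\lambda^{-1}\log L\le CM/R$. Now take $R$ large. Q.E.D.

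We also need two published facts.

(i) A nontrivial linear combination of $k$ univariate Gaussians with distinct variances has at most $2(k-1)$ real zeros [6]. By perturbation, any combination of $k$ Gaussians has at most $2(k-1)$ sign changes.

(ii) A family of $k$ real polynomials of degree at most $\Delta$ in $p\le k$ variables takes at most $(4e\Delta k/p)^p$ strict sign patterns [21].

**THEOREM 3:** If $\epsilon$ is small, $B\ge2$ and $u\ge b$, then
$$cK_*\le K(\epsilon,\delta,B)\le CK_*\quad(m=1),\qquad \frac{cK_*}{\log L}\le K(\epsilon,\delta,B)\le CK_*\quad(m\ge2).$$

**Proof:** The upper bounds are Theorem 2. Fix $\eta\le1/8$ with $(4e/\eta)^\eta\le\sqrt2$, and take $R$ from Lemma 5.

First let $\sigma^2u\le c_3$. In $\bar N$, delete the negligible rules, and replace each remaining wide $\bar y^j$ by $v^j$. This changes $\bar N$ on $\Gamma$ by at most $3\epsilon\bar D/16$. Hence
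$$\varsigma\,(\Sigma+v)>0\quad\text{on }\Gamma, \tag{13}$$
where $\Sigma$ is a combination of at most $K_1$ products of Gaussians, and $v=\sum z^jv^j\in V$.

If instead $\sigma^2u>c_3$, restrict $N$ to $\zeta=0$. Then (12) gives (13) with $V=\{0\}$ and $K_1=K$. In this case $K_*\le CL^m$. In both cases, it suffices to prove $K_1\ge cM$ for $m=1$, and $K_1\ge cM^m/\log M$ for $m\ge2$.

Let $m=1$, and choose $\varsigma$ alternating. By Carathéodory's theorem, $v$ is a combination of at most $\eta M+1$ of the $v^j$, with coefficients of absolute sum at most $KB$. Replacing these $v^j$ by $\bar y^j$ costs at most a further $\epsilon\bar D/16$, so the signs are preserved. We obtain a combination of at most $K_1+\eta M+1$ Gaussians with $M-1$ sign changes. Fact (i) gives $K_1\ge M/4$.

Let $m\ge2$. At the grid point with index $k$, the sum $\Sigma$ has the form
$$\sum_{j\le K_1}\gamma_j\prod_{i=1}^m\alpha_{ij}^{k_i}\beta_{ij}^{k_i^2}.$$
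This is a polynomial of degree at most $1+mM^2$ in $p=(2m+1)K_1$ parameters. We may assume $p\le M^m$.

After scaling $\Sigma$, the polyhedron $\{v\in V:\varsigma(\Sigma+v)\ge1\text{ on }\Gamma\}$ is nonempty. It contains no line, so it has a vertex. At a vertex, $\dim V$ independent constraints are equalities. Their locations and signs determine $v$ as an affine function of the values of $\Sigma$, and they can be chosen in at most $(2e/\eta)^{\eta M^m}$ ways.

For each choice of $V$, locations and signs, the values of $\Sigma+v$ are thus fixed polynomials in the $p$ parameters. Every $\varsigma$ must occur, so fact (ii) gives
$$2^{M^m}\le(4e/\eta)^{\eta M^m}(CM^{m+2})^p.$$
Hence $p\ge cM^m/\log M$. Q.E.D.

Three comments follow.

1) Suppose that $1/\delta$ and $B\ge2$ are bounded by powers of $1/\epsilon$. By monotonicity in $\delta$ and $B$, the rule count is at least $\epsilon^{-n/s}$ divided by a power of $\log(1/\epsilon)$, whatever $m$ is.

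2) For $m=1$ and $B=2$, the count is $O(\epsilon^{-1/s})$ exactly when $\log(1/\delta)$ is at least of order $\epsilon^{-2/s}/\log(1/\epsilon)$, among the $\delta$ allowed in the theorem.

3) Some bound on the consequents is necessary. If $u\ge b\ge L$, then $O(L^m)$ rules suffice.

Training usually minimizes a squared error. The exponent $n$ persists for that criterion.

**THEOREM 4:** Let $g(x)=\cos(L\sum_ix_i)$ for any $L\ge1$. Let $f\in Y(K,\delta,B)$ and $W_0=\log(3KB/\delta)$. If $\int_U(f-g)^2\le cW_0^{-n}$, then $K\ge c(L/W_0)^n$.

**Proof:** Suppose that $K<c(L/W_0)^n$. Put $\theta=\delta/8KB$, $r=\lceil2\log_2(1/\theta)\rceil$, $h=\pi/L$ and $\ell=rh$. If $c$ is small, then $L$ is large, while $\ell$, $K\ell^n$ and $(r+1)^n\int_U(f-g)^2$ are all small. By Markov's inequality and the volume count in Lemma 1, there is an $x\in[-1/2,1/2]^n$ such that:

(a) $|g(x)|\ge1/2$;

(b) $|f-g|\le1/4$ on the grid $x+h\{0,\dots,r\}^n$; and,

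(c) $x$ is good, with $d=n$.

On this grid $N$ has checkerboard signs, and $|N|\ge\delta/4$. So the operator $\prod_i(\Delta_{he_i}/2)^r$, where $e_i$ are the coordinate vectors, gives $N$ a value of modulus at least $\delta/4$ at $x$.

On a single rule, the operator gives a product of $n$ factors of modulus at most 1. By (c), in some coordinate either $\mu_i^j<\theta$ throughout the grid, or (5) holds. In the first case that factor is at most $\theta$. In the second, $|\mu_i^j|\le1/\theta$ within distance $\ell$ of the real axis, and Cauchy's estimate bounds the factor by $(rh/2\ell)^r/\theta\le\theta$. The total is at most $KB\theta=\delta/8$, a contradiction. Q.E.D.

## 6 CONVERGENCE EXPONENT FOR AN INDIVIDUAL FUNCTION

Theorem 3 concerns the worst member of a class. For functions of one feature, Theorem 1 gives an answer for each function separately.

We use the following facts about Besov spaces [17,18]. Let $\tau>0$ and $s>1/\tau$. A compactly supported continuous $H$ belongs to $B^s_{\tau,\infty}(R)$ if and only if
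$$\int|\Delta_v^rH|^\tau\le C|v|^{s\tau}$$
for small $v$ and some integer $r>s$. In that case, expand $H$ in sufficiently smooth, compactly supported orthogonal wavelets $\psi(2^kt-l)$, $k\ge0$, and finitely many scaling functions. The wavelet coefficients satisfy $\sum_l|c_{kl}|^\tau\le C2^{-k(s\tau-1)}$.

**THEOREM 5:** Let $\phi:R^n\to R$ be $C^\infty$, with no partial derivative vanishing anywhere on $U$. Let $H$ be continuous, with compact support in the interior of $\phi(U)$. The following two numbers are equal, an empty supremum being 0:

(a) the supremum of the $\alpha>0$ for which some polynomially robust sequence approximates $H\circ\phi$ on $U$ with uniform error $O(K^{-\alpha})$; and,

(b) the supremum of the $\alpha>0$ for which $H\in B^{n\alpha}_{1/\alpha,\infty}(R)$.

**Proof:** Here constants may depend on $H$ and on the approximating sequence.

Suppose that the error is $O(K^{-\alpha})$, with robustness exponent $A$. Let $\tau>1/\alpha$. Choose $\eta>0$ with $\alpha\tau>1+\eta$, and $r>n/\tau$ with $n(A+\alpha)/r<\eta$.

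Every interior point of $\phi(U)$ is the image of an interior point of $U$, at which (A) holds with $d=n$. Finitely many of the intervals $J$ cover a neighborhood of the support of $H$. In (7), take $\ell=W|v|K^{(A+\alpha)/r}$, where $W=O(\log K)$. For small $v$ this gives
$$\text{measure}\,\{t:|\Delta_v^rH(t)|>CK^{-\alpha}\}\le CK^{1+\eta}|v|^n.$$
If $\ell>c$, the same bound is trivial. Since $H$ is bounded, summing over $K=2^k$ yields
$$\int|\Delta_v^rH|^\tau\le C|v|^n\sum_k2^{k(1+\eta-\alpha\tau)}\le C|v|^n.$$
Thus $H\in B^{n/\tau}_{\tau,\infty}$, and (a) is at most (b).

Conversely, let $H\in B^{n/\tau}_{\tau,\infty}$. Fix a large $r$ and use wavelets of class $C^r$, so that
$$\sum_l|c_{kl}|^\tau\le C2^{-k(n-1)}.$$
Delete the coefficients of modulus at most $\epsilon$. The uniform error is at most
$$C\sum_k\min(\epsilon,2^{-k(n-1)/\tau})\le C\epsilon\log(1/\epsilon).$$
At most $C\epsilon^{-\tau}2^{-k(n-1)}$ terms remain at level $k$, and only $O(\log(1/\epsilon))$ levels remain.

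Because $\nabla\phi\ne0$, the support of $\psi(2^k\phi(x)-l)$ in $U$ meets at most $C2^{k(n-1)}$ cubes of side $2^{-k}$. A smooth partition of unity splits this function, on $U$, into that many *bumps*. Each bump, after translation and dilation by $2^k$, is supported in a fixed ball and has bounded derivatives up to order $r$. The scaling functions are treated in the same way. Altogether there are at most $M=C\epsilon^{-\tau}\log(1/\epsilon)$ bumps, with bounded coefficients.

Apply Lemma 3 in dimension $n$ to each rescaled bump, with
$$s=r,\qquad L_0=(M/\epsilon)^{1/r},\qquad \sigma=1/L_0,\qquad h=\sigma/\sqrt{(n+r)\log L_0}.$$
Now $Z$ is the convolution of the bump with the $L_0$-dilate of a fixed Schwartz kernel. So $Z$ is bounded, and it is $O(L_0^{-r})$ outside a fixed ball. Keep only the lattice points in that ball. Each bump is then approximated within $C\epsilon/M$ by $O(L_0^n\log^{n/2}L_0)$ Gaussians with bounded coefficients.

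For any $\eta>0$, taking $r$ large gives a sum of $K_0\le\epsilon^{-\tau-\eta}$ Gaussians with error $O(\epsilon\log(1/\epsilon))$. Turn each Gaussian into a rule of height $\epsilon/K_0$, multiplying its coefficient by $K_0/\epsilon$ to form the consequent. Add one rule with consequent 0, so wide that its firing strength lies in $[1-\epsilon,1]$ on $U$.

Then $N$ is the Gaussian sum, $|D-1|\le\epsilon$, and the consequents are polynomial in $1/\epsilon$. Choosing $\epsilon$ of order $K^{-1/(\tau+\eta)}$ produces a polynomially robust sequence. Since $\eta$ is arbitrary, (a) is at least $1/\tau$. Q.E.D.

The relation in (b), smoothness $n\alpha$ with integrability $1/\alpha$, is the one that governs adaptive wavelet approximation in $n$ variables [3]. A polynomially robust FLC thus gains nothing in the exponent from the fact that the target depends on only one feature.

## 7 APPLICATION TO SWITCHING CONTROL

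An FLC is often viewed as a sliding-mode controller with a boundary layer [14]. The basic law of this kind is the single neuron
$$g(x)=\tanh(\gamma\,\omega\cdot x),$$
whose boundary layer has thickness of order $1/\gamma$. Let $\omega$ be a unit vector with no zero component. In this section constants may depend on $\omega$ and $B$.

**THEOREM 6:** Fix $B\ge1$. Let $\gamma$ be large, and let $u=\log(1/\delta)\ge C\log\gamma$. The least $K$ for which $g$ is uniformly within $1/4$ of a member of $X(K,\delta,B)$ lies between two constant multiples of
$$(1+\gamma/u)^{n-1}.$$
The same holds for $Y(K,\delta,B)$.

**Proof:** For the lower bound we may assume $K\le\gamma^{n-1}$, so that $W\le Cu$. Apply (8) with $x^*=0$, $d=n$, $r=1$, $\epsilon=1/4$, $t=-1/\gamma$ and $v=2/\gamma$. This gives
$$2\tanh1\le1+CuK^{1/(n-1)}/\gamma.$$
Since $2\tanh1>3/2$, the bound follows.

For the upper bound we may assume $u\le\gamma$. Put $t=\omega\cdot x$ and $\ell=u/\gamma$. We use two families of Gaussian rules, all of height 1.

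The first family has centers $\pm\ell\omega+\zeta_l$, consequents $\pm1$, and widths $\ell/\sqrt u$. Here $\{\zeta_l\}$ is an $\ell$-net of the ball of radius $\sqrt n$ in $\omega^\perp$. Alone, these $O(\ell^{-(n-1)})$ rules output exactly $\tanh(ut/\ell)=g$. Their total firing strength is at least $e^{-u}$ where $|t|\le\ell$.

For each $k\ge0$ with $2^k\ell\le\sqrt n$, cover the part of $U$ where $2^k\ell\le|t|\le2^{k+1}\ell$ by $O((2^k\ell)^{-(n-1)})$ balls of radius $\rho=2^k\ell/4$, centered in that part. The second family has one rule for each ball. It has the same center, widths $\rho/\sqrt u$, and consequent $z$ equal to the sign of $t$ at the center. It fires at least $e^{-u/2}$ on its ball. Thus $D\ge\delta$ on $U$, and $K\le C(\gamma/u)^{n-1}$.

Where $zt\le\ell/4$, a rule of the second family is at distance at least $3\rho$ from its center, and fires at most $e^{-9u/2}$. Where $zt>\ell/4$, its consequent satisfies $|z-g|\le2e^{-u/2}$. Therefore
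$$|f-g|\le2e^{-u/2}+2Ke^{-7u/2}\le1/4.$$
Q.E.D.

At a fixed $\delta$ in this range, halving the boundary layer multiplies the order $(\gamma/u)^{n-1}$ by $2^{n-1}$. Keeping that order fixed requires replacing $\delta$ by $\delta^2$. No choice of log-concave membership functions, and no inference logic allowed by Definition 2, improves this order.

## 8 CONCLUSIONS

For a fixed number of inputs, this report has: (1) proved the uncertainty principle suggested in [19] for control laws that depend on smooth oblique features (Theorem 1); (2) determined the worst-case rule count of the Gaussian FLC for smooth functions of a few linear combinations, when $B\ge2$ and $\delta\le\epsilon/B$ (Theorem 3); (3) shown that the exponent $n$ persists for mean-square error (Theorem 4); (4) characterized the convergence exponent of polynomially robust FLC's for compactly supported functions of one smooth oblique feature (Theorem 5); and, (5) found the exact order of the cost of a linear switching law, for fixed $B$ and $\log(1/\delta)\ge C\log\gamma$ (Theorem 6).

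We have not removed the logarithmic gap in Theorem 3 for $m\ge2$, found the exact order when $\delta>\epsilon/B$, or tracked the dependence of the constants on $n$. For mean-square error, the optimal power of the word length remains open.
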